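# Nonconvex equilibrium problems with prox-regular solution sets: strong convergence and a sharp complexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study monotone equilibrium problems on closed, possibly nonconvex subsets of a uniformly convex and uniformly smooth Banach space. Convexity in the second variable is replaced by a subgradient inequality whose defect is proportional to the norm of the subgradient, with factor $1/(2r)$. We also assume upper semicontinuity in the first variable and a locally bounded choice of subgradients. We prove that the nonempty solution sets of these problems are exactly the $V$-uniformly prox-regular sets with constant $r$. Near the solution set, the resolvent exists for every parameter, and an anchored proximal iteration with slowly vanishing weights converges strongly to the generalized projection of the anchor.

For unconstrained Lipschitz problems of this class in Hilbert spaces, $r$ is the exact threshold of tractability. If a solution is known to lie within distance $D<r$, an explicit method has residual $O(1/n)$, independently of the dimension. If $D>r$, every deterministic or randomized method based on local or resolvent information needs, in the worst case, exponentially many queries in the dimension to reach a fixed accuracy.

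**Keywords:** nonconvex equilibrium problems; $V$-uniformly prox-regular sets; resolvent; anchored iteration; oracle complexity

**Mathematics Subject Classification:** 47J25, 49J53, 90C33, 90C60

## 1. Introduction

Let $K$ be a closed subset of a real Banach space $X$, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. The equilibrium problem of Blum and Oettli [3] reads:

$$\text{Find } \bar x\in K \text{ such that } f(\bar x,y)\ge 0\quad\text{for all } y\in K. \tag{1.1}$$

When $K$ and $f(x,\cdot)$ are convex and $f$ is monotone and suitably semicontinuous, the resolvent of $f$ is defined everywhere and the solution set is convex. Takahashi and Zembayashi [25] based a convergence theory in Banach spaces on these two facts.

For nonconvex data, Bounkhel and Al-Sinan [6] (in Hilbert spaces) and Bounkhel [4] (in Banach spaces) considered the problem

$$\text{Find } \bar x\in K \text{ such that } f(\bar x,y)+\theta V(J\bar x;y)\ge 0\quad\text{for all } y\in K. \tag{1.2}$$

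Here $\theta\ge0$, $J$ is the normalized duality mapping, and $V(u^*;y)=\|u^*\|^2-2\langle u^*,y\rangle+\|y\|^2$.

Recently, Bounkhel [5] proposed to carry the theory of [25] over to (1.2). Convex solution sets are to be replaced by prox-regular ones, and the iteration is to start within the prox-regularity radius $r$ of the solutions. The theorems of [5] assume that the resolvent is defined on all of $X$ and satisfies a tangential condition. They concern the projections of the iterates onto the solution set and, under compactness or weak continuity assumptions, subsequences of the iterates.

The proofs in [5] also use that the resolvent does not increase $V(J\,\cdot\,;z)$ for any solution $z$. An everywhere defined mapping with this property has a convex fixed-point set, by the computation in [5, Theorem 2.14]. Thus nonconvex solution sets are not reached, and three questions remain:

1. Which assumption on $f$ yields the resolvent and a prox-regular solution set?
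2. Can the iterates themselves be made to converge without compactness?
3. Is the restriction to starting points within distance $r$ necessary?

Our starting point is a difference between two definitions in [5]. The inequality defining prox-regular sets is homogeneous in the normal vector, whereas the one defining prox-regular functions is not homogeneous in the subgradient. We impose the homogeneous inequality on $f(x,\cdot)$. Under the resulting assumptions (A1)–(A4) of Section 3, we prove the following.

(1) In uniformly convex and uniformly smooth spaces, the resolvent exists near the solution set for all parameters. The nonempty solution sets are exactly the $V$-uniformly prox-regular sets with constant $r$ (Theorem 3.4).

(2) In the same spaces, an anchored proximal iteration with slowly vanishing weights, started near the solution set, converges strongly (Theorem 4.1). Without the anchor, convergence can fail at arbitrarily small distance from the solution (Example 4.2).

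(3) For unconstrained Lipschitz problems in Hilbert spaces, an explicit method has the optimal residual order $1/n$ from any initial distance below $r$ (Theorem 4.3). For any distance bound above $r$, the worst-case number of queries is exponential in the dimension (Theorem 5.2).

We treat the equilibrium problem alone, without the additional relatively nonexpansive mapping of [5, 25]. We do not determine the complexity at distance exactly $r$.

Monotonicity with a defect depending on the size of the operator goes back to Degiovanni, Marino and Tosques [10], who studied evolution equations. It also characterizes normal cones of prox-regular sets [22]. The regularization path and the anchor come from Browder [8] and Halpern [15]; see [18] for monotone operators in Banach spaces.

The order $1/n$ is known for monotone [27] and comonotone [19] operators, and slower rates are known under the weak Minty condition [11]. Our class contains problems satisfying none of these conditions. It also contains hidden monotone problems with a uniformly nondegenerate smooth parametrization. The global methods of [12, 24] for such problems use the parametrization, while our local method does not. Exponential lower bounds for general Lipschitz problems are classical [16]. What Theorem 5.2 adds is the exact distance at which they begin in our class.

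Section 2 collects the tools. Section 3 treats the resolvent and the solution set, Section 4 the convergence theorems, and Section 5 the lower bound.

## 2. Preliminaries

In what follows, $X$ is a real uniformly convex and uniformly smooth Banach space, $\mathbb B_*$ is the closed unit ball of $X^*$, and $r>0$ is fixed. For a closed set $K$, we write $d_K$ for its distance function and $\psi_K$ for its indicator function. Put $\Delta(x,y)=\langle Jx-Jy,x-y\rangle$. Direct expansion gives

$$2\langle u^*-Jx,y-x\rangle=V(u^*;x)+V(Jx;y)-V(u^*;y), \tag{2.1}$$

$$V(Jx;y)+V(Jy;x)=2\Delta(x,y). \tag{2.2}$$

We use the following known facts.

**Proposition 2.1.**

1. *([1]) $J$ is bijective, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Hence $\Delta(x,y)$ and $V(Jx;y)$ are $o(\|x-y\|)$, uniformly on bounded sets.*
2. *([1, 17]) $V(u^*;x)\ge(\|u^*\|-\|x\|)^2$. For bounded sequences, $V(Jx_k;y_k)\to0$ if and only if $\|x_k-y_k\|\to0$.*
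3. *([23], together with (2)) If $B:X\rightrightarrows X^*$ is maximal monotone and $c>0$, then $(B+cJ)^{-1}$ is single-valued, everywhere defined and continuous.*
4. *([13]) The points having a nearest point in a given nonempty closed set are dense in $X$.*
5. *([21]) A continuous convex function on $X^*$ is Fréchet differentiable on a dense set. At such a point, $\varepsilon_k$-subgradients with $\varepsilon_k\to0$ converge in norm to the derivative. The function is Fréchet differentiable on any open set where its subdifferential has a norm-continuous selection.*

For $R,d>0$, set

$$\omega_R(d)=\sup\{\|v^*-Jx\|:\ \|v^*\|\le R,\ V(v^*;x)\le d^2\}.$$

By (1) and (2), $\omega_R(d)\to0$ as $d\to0$. In Hilbert spaces, $\omega_R(d)=d$. In $L^p$ with $2\le p<\infty$, we have $\omega_R(d)\le\sqrt{p-1}\,d$, by the strong convexity of the squared dual norm [26].

**Definition 2.2** (see [5, 7])**.** *The $V$-proximal subdifferential $\partial^\pi g(x)$ consists of the $x^*\in X^*$ for which there is $\sigma>0$ with*

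$$\langle x^*,y-x\rangle\le g(y)-g(x)+\sigma V(Jx;y)\quad\text{for all } y \text{ near } x.$$

*Put $N^\pi(K;x)=\partial^\pi\psi_K(x)$. A nonempty closed set $K$ is $V$-uniformly prox-regular ($V$-u.p.r.) with constant $r$ if*

$$\langle n,y-x\rangle\le\frac{\|n\|}{2r}V(Jx;y)\qquad\text{for all } x,y\in K,\ n\in N^\pi(K;x). \tag{2.3}$$

The generalized projection $\pi_K(u^*)$ is the set of minimizers of $V(u^*;\cdot)$ on $K$. By (2.1), $p\in\pi_K(u^*)$ implies $u^*-Jp\in N^\pi(K;p)$.

**Definition 2.3.** *An operator $A:X\rightrightarrows X^*$ is $r$-monotone if, whenever $x^*\in Ax$ and $y^*\in Ay$,*

$$\langle x^*-y^*,x-y\rangle\ge-\frac{\|x^*\|V(Jx;y)+\|y^*\|V(Jy;x)}{2r}. \tag{2.4}$$

Monotone operators are $r$-monotone, and so is $N^\pi(K;\cdot)$ under (2.3). If $A$ is $r$-monotone, then so is $tA$ for every $t>0$.

If $\|x^*\|,\|y^*\|\le M$, the right side of (2.4) is at least $-\frac Mr\Delta(x,y)$. Consequently, if $u^*-Jx\in tAx$ and $v^*-Jy\in tAy$ both have norm at most $\rho$, then

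$$\Big(1-\frac\rho r\Big)\Delta(x,y)\le\|u^*-v^*\|\,\|x-y\|. \tag{2.5}$$

**Lemma 2.4.** *Let $A$ be $r$-monotone, $M>0$ and $\Lambda>M/r$. There is a continuous map $P:X^*\to X$ with the following properties, for all $y^*\in Ay$ with $\|y^*\|\le M$. First, $P(y^*+\Lambda Jy)=y$. Second, for every $v^*\in X^*$, the pair $x=P(v^*)$, $x^*=v^*-\Lambda Jx$ satisfies*

$$\langle x^*-y^*,x-y\rangle\ge-\frac Mr\Delta(x,y). \tag{2.6}$$

*Proof.* The pairs $(y,y^*+\frac MrJy)$, with $y^*\in Ay$ and $\|y^*\|\le M$, form a monotone set. Let $B$ be a maximal monotone extension, and take $P=(B+(\Lambda-\frac Mr)J)^{-1}$. □

Recall that $n$ is a Fréchet normal to $K$ at $z$ if $\langle n,y-z\rangle\le o(\|y-z\|)$ for $y\in K$.

**Lemma 2.5.** *If $K$ is $V$-u.p.r. with constant $r$, every Fréchet normal to $K$ at $z\in K$ belongs to $N^\pi(K;z)$.*

*Proof.* The function

$$\varphi(v^*)=\sup_{y\in K}\big(\langle v^*,y\rangle-\tfrac12\|y\|^2\big)$$

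is convex and continuous, and $\pi_K(v^*)\subset\partial\varphi(v^*)$. By Proposition 2.1(5), maximizing sequences converge for a dense set of $v^*$, so $\pi_K(v^*)\ne\emptyset$ on that set.

If $p\in\pi_K(v^*)$, then $V(v^*;p)\le V(v^*;z)$. Hence $\|v^*-Jp\|\le r/2$ for $v^*$ in some open ball $U$ centered at $Jz$. By (2.5) for $N^\pi(K;\cdot)$, the projection is single-valued and uniformly continuous on its domain in $U$. It therefore extends to a continuous selection $p:U\to K$ of $\pi_K$, and $\varphi'=p$ on $U$.

Let $n$ be a Fréchet normal at $z$, and let $\varepsilon>0$. For small $s>0$, let $v_s^*$ minimize $\varphi-\langle\cdot,z\rangle$ on the ball $Jz+sn+s\varepsilon\mathbb B_*\subset U$. Put $p_s=p(v_s^*)$. Monotonicity of $\varphi'$ and the optimality condition give

$$0\le\langle v_s^*-Jz,p_s-z\rangle\le s\langle n,p_s-z\rangle-s\varepsilon\|p_s-z\|.$$

Since $p_s\to z$ and $n$ is a Fréchet normal, $p_s=z$ for small $s$. Thus $(v_s^*-Jz)/s$ belongs to $N^\pi(K;z)$ and lies within $\varepsilon$ of $n$. Finally, $N^\pi(K;z)$ is closed by (2.3). □

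**Lemma 2.6.** *Let $K$ be $V$-u.p.r. with constant $r$.*

1. *For $x\notin K$, there are $y\in K$ and a unit vector $n\in N^\pi(K;y)$ with $\|x-y\|\le2d_K(x)$ and $\langle n,x-y\rangle\ge\frac12\|x-y\|$.*
2. *If $x\in K$ and $\langle n,h\rangle\le0$ for all $n\in N^\pi(K;x)$, then $d_K(x+\tau h)=o(\tau)$ as $\tau\downarrow0$.*

*Proof.* (1) Choose $x'$ within $d_K(x)/4$ of $x$ having a nearest point $y\in K$. The norm is Fréchet differentiable, so $n=J(x'-y)/\|x'-y\|$ is a Fréchet normal at $y$, and Lemma 2.5 applies. The triangle inequality gives $\|x-y\|\le\frac32d_K(x)$ and

$$\langle n,x-y\rangle\ge\|x-y\|-\tfrac12d_K(x)\ge\tfrac12\|x-y\|.$$

(2) Suppose that $d_K(x+\tau_kh)\ge c\tau_k$ with $c>0$ and $\tau_k\downarrow0$. Take $y_k,n_k$ from (1) for the point $x+\tau_kh$. Then $\|y_k-x\|\le3\tau_k\|h\|$, and by (2.3),

$$\tau_k\langle n_k,h\rangle\ge\frac{c\tau_k}2-\frac{V(Jy_k;x)}{2r}=\frac{c\tau_k}2-o(\tau_k).$$

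A weak cluster point $n$ of $(n_k)$ therefore satisfies $\langle n,h\rangle\ge c/2$. By (2.3), it also satisfies $\langle n,y-x\rangle\le V(Jx;y)/(2r)$ on $K$. Hence $n\in N^\pi(K;x)$, a contradiction. □

## 3. Nonconvex equilibrium problems in Banach spaces

Let $K\subset X$ be nonempty and closed, and let $f:K\times K\to\mathbb R$. Extend $f(x,\cdot)$ by $+\infty$ outside $K$. Define $Ax=\partial^\pi f(x,\cdot)(x)$ for $x\in K$, and $Ax=\emptyset$ otherwise. We assume:

**(A1)** $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;

**(A2)** $f(\cdot,y)$ is norm upper semicontinuous for each $y\in K$;

**(A3)** $A$ has a locally bounded selection $\xi:K\to X^*$;

**(A4)** for all $x,y\in K$ and $x^*\in Ax$,

$$\langle x^*,y-x\rangle\le f(x,y)+\frac{\|x^*\|}{2r}V(Jx;y).$$

These assumptions have several immediate consequences.

- By (A1) and (A4), $A$ is $r$-monotone.
- By (A2) and (A4), the graph of $A$ is norm closed.
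- Each $Ax$ is convex, and $Ax+N^\pi(K;x)\subset Ax$.
- $K$ is $V$-u.p.r. with constant $r$. Indeed, apply (A4) to $\xi(x)+sn$, divide by $s$, and let $s\to\infty$.
- For every $\theta\ge0$, problems (1.1) and (1.2) have the same solution set $Z=A^{-1}(0)$.

**Example 3.1.** (a) If $K$ and $f(x,\cdot)$ are convex and $f(x,x)=0$, then (A4) holds for every $r$.

(b) If $K$ is $V$-u.p.r. with constant $r$, then $f=0$ satisfies (A1)–(A4), and $Z=K$.

(c) If $F:X\to X^*$ is continuous and $r$-monotone, then

$$f(x,y)=\langle Fx,y-x\rangle-\frac{\|Fx\|}{2r}V(Jx;y)$$

satisfies (A1)–(A4) on $K=X$, with $A=F$.

(d) Let $X,Y$ be Hilbert spaces. Let $c:X\to Y$ have a $\Lambda$-Lipschitz derivative with $\|c'(x)^*\zeta\|\ge\sigma\|\zeta\|$ for all $x,\zeta$, where $\sigma,\Lambda>0$. Let $C\subset Y$ be closed and convex with $K=c^{-1}(C)\neq\emptyset$, and let $\Phi:C\to Y$ be continuous and monotone. Then

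$$f(x,y)=\langle\Phi(c(x)),c(y)-c(x)\rangle$$

satisfies (A1)–(A4) with $r=\sigma/\Lambda$ and $\xi(x)=c'(x)^*\Phi(c(x))$. Indeed, by the formula for Fréchet normals to inverse images [20, Corollary 1.15], every $x^*\in Ax$ equals $c'(x)^*\zeta$ with $\zeta\in(\Phi+N_C)(c(x))$. Therefore

$$\langle x^*,y-x\rangle\le\langle\zeta,c(y)-c(x)\rangle+\tfrac\Lambda2\|\zeta\|\|y-x\|^2\le f(x,y)+\tfrac{\Lambda}{2\sigma}\|x^*\|\|y-x\|^2.$$

For instance, take $c(x)=x_2-\sin x_1$ and $C=\mathbb R$. Let $\Phi$ be bounded, Lipschitz and strictly increasing, with $\Phi(0)=0$; it may be arbitrarily flat at $0$. Then $F=\Phi(c)\nabla c$ is Lipschitz and $1$-monotone, and $Z$ is the sine curve. The weak Minty condition $\langle Fx,x-z\rangle\ge-\kappa\|Fx\|^2$ fails for every $z$ and $\kappa$. Otherwise, approaching $Z$ from both sides would give $\langle\nabla c(z'),z'-z\rangle=0$ for all $z'\in Z$, so all tangent lines of $Z$ would pass through $z$.

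We first prove a local surjectivity property.

**Proposition 3.2.** *Assume (A1)–(A4), and let $x_0^*\in Ax_0$. For all sufficiently large $\Lambda$, every $v^*$ close to $v_0^*=x_0^*+\Lambda Jx_0$ can be written as $v^*=x^*+\Lambda Jx$ with $x^*\in Ax$, in such a way that $(x,x^*)\to(x_0,x_0^*)$ as $v^*\to v_0^*$.*

*Proof.* Let $\|\xi\|\le\ell$ on $K\cap U$, where $U$ is an open neighborhood of $x_0$. Put $m=2(\|x_0^*\|+\ell+1)$ and $M=m+\ell$, and let $\Lambda>M/r$. Take $x=P(v^*)$ and $x^*=v^*-\Lambda Jx$ from Lemma 2.4. Then $(x,x^*)\to(x_0,x_0^*)$ as $v^*\to v_0^*$. It remains to show that $x^*\in Ax$.

Suppose that $x\notin K$, and take $y,n$ from Lemma 2.6(1). For $v^*$ close to $v_0^*$, the point $y$ is close to $x_0$. Hence $y^*=\xi(y)+mn\in Ay$ has norm at most $M$. Dividing (2.6) by $\|x-y\|$, we get

$$\|x_0^*\|+1=\frac m2-\ell\le\|x^*\|+\frac Mr\|Jx-Jy\|.$$

This is impossible for $v^*$ close enough to $v_0^*$. For such $v^*$ we therefore have $x\in K\cap U$.

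Suppose now that $x^*\notin Ax$. Since $Ax$ is nonempty, closed and convex, there is $h\in X$ with

$$\langle x^*,h\rangle>\sup_{a^*\in Ax}\langle a^*,h\rangle. \tag{3.1}$$

As $Ax+N^\pi(K;x)\subset Ax$, Lemma 2.6(2) applies to $h$. It gives points $y_k=x+\tau_kh_k\in K$ with $\tau_k\downarrow0$ and $h_k\to h$. Inequality (2.6) for $(y_k,\xi(y_k))$ yields

$$\langle x^*,h_k\rangle\le\langle\xi(y_k),h_k\rangle+o(1).$$

Let $a^*$ be a weak cluster point of $(\xi(y_k))$. Then $\langle x^*,h\rangle\le\langle a^*,h\rangle$. By (A2) and (A4),

$$\langle a^*,y-x\rangle\le f(x,y)+\frac\ell{2r}V(Jx;y)\quad\text{for all } y\in K.$$

So $a^*\in Ax$, which contradicts (3.1). □

For $t>0$, define the resolvent

$$T_t(u^*)=\{x\in K:\ u^*-Jx\in tAx,\ \|u^*-Jx\|<r\},$$

and let $D_t\subset X^*$ be its domain. By (A4), the inclusion $u^*-Jx\in tAx$ means that

$$f(x,y)+\theta V(Jx;y)+\tfrac1t\langle Jx-u^*,y-x\rangle\ge0\quad\text{for all } y\in K,$$

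with $\theta=\|u^*-Jx\|/(2rt)$. This is the resolvent inequality of [5], except that $\theta$ is now determined by the length of the step.

Suppose that $u^*-Jx\in tAx$ and $\|u^*-Jx\|\le\rho<r$. By (A4) and (2.1),

$$2tf(x,y)\ge V(u^*;x)-V(u^*;y)+\Big(1-\frac\rho r\Big)V(Jx;y)\quad\text{for all } y\in K. \tag{3.2}$$

For $z\in Z$ we have $f(x,z)\le-f(z,x)\le0$, and hence

$$V(u^*;x)+\Big(1-\frac\rho r\Big)V(Jx;z)\le V(u^*;z). \tag{3.3}$$

Next let $s<t$, and let $p_s\in T_s(u^*)$ and $p_t\in T_t(u^*)$ both satisfy the bound $\rho$. Write (3.2) for $(p_s,p_t)$ and for $(p_t,p_s)$, divide by $s$ and $t$ respectively, and add. By (A1),

$$\Big(1-\frac\rho r\Big)V(Jp_s;p_t)\le\Big(1-\frac st\Big)\big[V(u^*;p_t)-V(u^*;p_s)\big]. \tag{3.4}$$

**Proposition 3.3.** *Assume (A1)–(A4), and let $t>0$.*

1. *$D_t$ is open, and $T_t$ is single-valued and continuous on it.*
2. *Let $\rho<r$, and let a segment in $X^*$ start at a point of $D_t$. Suppose that $\|v^*-JT_tv^*\|\le\rho$ on every initial part of the segment that lies in $D_t$. Then the whole segment lies in $D_t$.*

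*Proof.* Since $tf$ also satisfies (A1)–(A4), we may take $t=1$.

(1) Single-valuedness follows from (2.5). Let $x_0=T_1u_0^*$ and $x_0^*=u_0^*-Jx_0$, and choose $M$ with $\|x_0^*\|<M<r$. Let $P$ be given by Lemma 2.4 for this $M$ and for $\Lambda=1$. Put $x=P(u^*)$ and $x^*=u^*-Jx$. Then $(x,x^*)\to(x_0,x_0^*)$ as $u^*\to u_0^*$.

Apply Proposition 3.2 with a large $\Lambda'>1$. For $u^*$ near $u_0^*$, it gives $y^*\in Ay$ with $\|y^*\|\le M$ and $y^*+\Lambda'Jy=x^*+\Lambda'Jx$. Now (2.6) reads

$$-\Lambda'\Delta(x,y)\ge-\frac Mr\Delta(x,y).$$

So $x=y$ and $x^*=y^*$. Hence $T_1=P$ on a neighborhood of $u_0^*$.

(2) Otherwise, by (1), the segment has a first point $\bar v^*$ outside $D_1$. As $v^*$ approaches $\bar v^*$ along the initial part, $T_1v^*$ is bounded, and it is Cauchy by (2.5). The graph of $A$ is closed, so the limit $x$ satisfies $\bar v^*-Jx\in Ax$ and $\|\bar v^*-Jx\|\le\rho$. Thus $\bar v^*\in D_1$, a contradiction. □

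We shall require the starting point $u\in X$ to satisfy, for some $R,d>0$ and some $z\in Z$,

$$\|u\|,\|z\|\le R,\qquad V(Ju;z)\le d^2,\qquad\rho:=\omega_R(d)<r. \tag{3.5}$$

This condition holds on a neighborhood of $Z$. In Hilbert spaces, it says exactly that $d_Z(u)<r$. In $L^p$ with $2\le p<\infty$, it holds whenever $\inf_{z\in Z}V(Ju;z)<r^2/(p-1)$.

**Theorem 3.4.** *Assume (A1)–(A4) and $Z\ne\emptyset$.*

1. *If $u$ satisfies (3.5), then $p_t=T_t(Ju)$ exists for every $t>0$, with $V(Ju;p_t)\le d^2$ and $\|Ju-Jp_t\|\le\rho$. Moreover, $\pi_Z(Ju)$ is a single point, and $p_t$ converges strongly to it as $t\to\infty$.*
2. *$Z$ is $V$-u.p.r. with constant $r$.*

*Conversely, every $V$-u.p.r. set with constant $r$ is the solution set of a problem satisfying (A1)–(A4).*

*Proof.* (1) We have $T_t(Jz)=z$. Let $v^*\in[Jz,Ju]\cap D_t$. Then $\|v^*\|\le R$. By (3.3) and the convexity of $V(\cdot\,;z)$,

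$$V(v^*;T_tv^*)\le V(v^*;z)\le d^2.$$

Hence $\|v^*-JT_tv^*\|\le\rho$. Proposition 3.3(2) now gives $Ju\in D_t$, and both bounds follow.

By (3.4), the bounded function $t\mapsto V(Ju;p_t)$ is nondecreasing, and $V(Jp_s;p_t)\to0$ as $t>s\to\infty$. So $p_t$ converges to some $\bar x$. Since $(Ju-Jp_t)/t\in Ap_t$ tends to $0$, we have $\bar x\in Z$. Passing to the limit in (3.3) gives

$$V(Ju;\bar x)+\Big(1-\frac\rho r\Big)V(J\bar x;z')\le V(Ju;z')\quad\text{for all } z'\in Z.$$

Therefore $\pi_Z(Ju)=\{\bar x\}$.

(2) The set $Z=A^{-1}(0)$ is closed. Let $z\in Z$ and $n\in N^\pi(Z;z)$. By convexity of $V(Jz;\cdot)$ and Proposition 2.1(2), the ratio $V(Jz;y)/\|y-z\|$ is bounded away from zero outside any ball around $z$. So the inequality defining $N^\pi(Z;z)$ holds on all of $Z$ with a larger $\sigma$. By (2.1), $z\in\pi_Z(Jz+sn)$ for small $s>0$.

For small $s$, the point $u=J^{-1}(Jz+sn)$ also satisfies (3.5). Part (1) gives $p_t\to z$. For $z'\in Z$, assumption (A4) and the inequality $f(p_t,z')\le0$ yield

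$$\langle Ju-Jp_t,z'-p_t\rangle\le\frac{\|Ju-Jp_t\|}{2r}V(Jp_t;z').$$

Letting $t\to\infty$ and dividing by $s$ gives (2.3) for $Z$.

The converse is Example 3.1(b). □

## 4. Convergence results

The next scheme uses the resolvent with one fixed, arbitrary parameter $\tau$.

**Theorem 4.1.** *Let $R,d>0$ satisfy $\rho=\omega_R(d)<r$. There is a nonincreasing function $\beta:[1,\infty)\to(0,\infty)$, depending only on $X,r,R,d$, with the following property. Let $f$ satisfy (A1)–(A4), let $u$ satisfy (3.5), and let $\tau>0$. Let $\alpha_n=1/t_n$, where*

$$t_0=1,\qquad0\le t_{n+1}-t_n\le\beta(t_n),\qquad t_n\to\infty.$$

*Then the sequence*

$$x_0=u,\qquad x_{n+1}=T_\tau\big(\alpha_nJu+(1-\alpha_n)Jx_n\big)$$

*is well defined and converges strongly to $\pi_Z(Ju)$.*

The choice $t_{n+1}=t_n+\beta(t_n)$ is always admissible.

*Proof.* Replacing $f$ by $\tau f$, we take $\tau=1$. All constants and moduli below depend only on $X,r,R,d$. Put $\rho'=(\rho+r)/2$ and $\kappa=\rho'/r<1$. Let $p_t=T_t(Ju)$, so that $\|p_t\|\le R+r$. Write $W(v^*)=v^*-JT_1v^*$.

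*Step 1.* We claim that there is a continuous nonincreasing function $\eta$ on $[1,\infty)$, with $0<\eta(t)\le1/t$, such that the following holds. If $\alpha=1/t$ and $V(Jx;p_t)\le\eta(t)$, then $x^+=T_1(\alpha Ju+(1-\alpha)Jx)$ exists and

$$V(Jx^+;p_t)\le\big(1-(1-\kappa)\alpha\big)V(Jx;p_t). \tag{4.1}$$

By (2.5), $W$ is uniformly continuous on

$$\{v^*\in D_1:\ \|v^*\|\le R+r+1,\ \|W(v^*)\|\le\rho'\}.$$

Consider the segment from $v_0^*=\alpha Ju+(1-\alpha)Jp_t$ to $v_1^*=\alpha Ju+(1-\alpha)Jx$. It lies in the ball of radius $R+r+1$, and it is as short as we wish when $\eta(t)$ is small. At its first point,

$$T_1v_0^*=p_t,\qquad W(v_0^*)=\alpha(Ju-Jp_t),\qquad\|W(v_0^*)\|\le\alpha\rho.$$

Choose $\eta(t)$ so small that the modulus of continuity of $W$, at the length of the segment, is less than $\alpha(\rho'-\rho)$. This can be done uniformly for bounded $t$, so $\eta$ can be taken continuous and nonincreasing. Then $\|W\|$ cannot reach $\alpha\rho'$ on any initial part of the segment lying in $D_1$. By Proposition 3.3, $x^+$ exists and $\|W(v_1^*)\|\le\alpha\rho'$.

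By $r$-monotonicity,

$$\langle W(v_1^*)-W(v_0^*),x^+-p_t\rangle\ge-\alpha\kappa\Delta(x^+,p_t).$$

Moreover, $W(v_1^*)-W(v_0^*)=(1-\alpha)(Jx-Jx^+)-\alpha(Jx^+-Jp_t)$. Using (2.2) and then (2.1), we obtain

$$\alpha(1-\kappa)V(Jx^+;p_t)\le2(1-\alpha)\langle Jx-Jx^+,x^+-p_t\rangle\le(1-\alpha)\big[V(Jx;p_t)-V(Jx^+;p_t)\big].$$

Thus $(1-\alpha\kappa)V(Jx^+;p_t)\le(1-\alpha)V(Jx;p_t)$, which implies (4.1).

*Step 2.* By (3.4), $(1-\rho/r)V(Jp_t;p_{t'})\le(t'-t)d^2$ for $1\le t\le t'$. Hence $t\mapsto p_t$ is uniformly continuous on $[1,\infty)$. Put $C=4(R+r+1)$. We can therefore choose a positive nonincreasing $\beta$ such that

$$C\|p_{t'}-p_t\|+\eta(t)-\eta(t')\le\frac{1-\kappa}t\,\eta(t)\quad\text{whenever } 0\le t'-t\le\beta(t). \tag{4.2}$$

We show by induction that $x_{n+1}$ exists and

$$V(Jx_{n+1};p_{t_n})\le\big(1-(1-\kappa)\alpha_n\big)\eta(t_n). \tag{4.3}$$

For $n=0$ this holds because $x_1=p_1$. Assume it for $n$. The function $V(Jx_{n+1};\cdot)$ is $C$-Lipschitz on the ball of radius $R+r$. So (4.2) gives $V(Jx_{n+1};p_{t_{n+1}})\le\eta(t_{n+1})$, and Step 1 gives (4.3) for $n+1$.

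Finally, (4.3) implies $\|x_{n+1}-p_{t_n}\|\to0$, and Theorem 3.4 completes the proof. □

**Example 4.2.** The anchor cannot be omitted. On $X=\mathbb C=\mathbb R^2$, let

$$Fx=\varepsilon\Big(ix-\frac{|x|x}{2r}\Big),\qquad\varepsilon>0.$$

Since $|Fx|\ge\varepsilon|x|$ and $\big||x|x-|y|y\big|\le(|x|+|y|)|x-y|$, the map $F$ is $r$-monotone and $Z=\{0\}$.

Given $a\in(0,r)$, put $b=a/(2r)$ and $\varepsilon=2b/(1+b^2)$. On the circle $|x|=a$ we have $|Fx|\le a^2/r<r$, and $I+F$ acts as multiplication by $1-\varepsilon b+i\varepsilon$. This number has modulus one and differs from $1$. So $T_1$ rotates the circle, and the iteration $x_{n+1}=T_1x_n$ started on it does not converge.

We now turn to a Hilbert space $H$ and a single-valued operator $F$. Condition (2.4) becomes

$$\langle Fx-Fy,x-y\rangle\ge-\frac{\|Fx\|+\|Fy\|}{2r}\|x-y\|^2. \tag{4.4}$$

The following method takes one extragradient step on each of a sequence of regularized problems. For this view of anchoring in the monotone case, see [9]. The estimate of the residual along one step adapts the argument of [14].

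**Theorem 4.3.** *Let $F:H\to H$ be $L$-Lipschitz and satisfy (4.4), with $Z=F^{-1}(0)\neq\emptyset$. Let $\delta\in(0,1)$, and suppose that $d:=d_Z(u)\le(1-\delta)r$. Set*

$$t_n=\frac{\delta^2n}{320L},\qquad\lambda_n=\frac1{2(1+Lt_n)},\qquad G_nx=x-u+t_nFx,$$

*and define*

$$x_0=u,\qquad y_n=x_n-\lambda_nG_nx_n,\qquad x_{n+1}=x_n-\lambda_nG_ny_n.$$

*Then $(x_n)$ converges strongly to the nearest point of $Z$ to $u$, and*

$$\|Fx_n\|\le\frac{400\,Ld}{\delta^2n}\qquad(n\ge1).$$

*Proof.* By Example 3.1(c) and Theorem 3.4, $u$ has a unique nearest point $z\in Z$. Put $\gamma=\delta d/4$, so that $d+2\gamma\le(1-\delta/2)r$ and $d+3\gamma<r$.

*Step 1: the rate.* We prove by induction that

$$\|G_nx_n\|\le\gamma,\qquad t_n\|Fx_n\|\le d+\gamma. \tag{4.5}$$

The second inequality gives the stated rate. Both inequalities are clear for $n=0$.

Assume (4.5), and put $a=G_nx_n$, $b=G_ny_n$, $c=G_nx_{n+1}$. The map $\lambda_nG_n$ is $\frac12$-Lipschitz, so

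$$\|a-b\|\le\tfrac12\|a\|,\qquad\|c-b\|\le\tfrac12\|a-b\|.$$

In particular, $\frac12\|a\|\le\|b\|\le\frac32\|a\|$. Since $Lt_n\lambda_n\le\frac12$, it follows that

$$t_n\|Fy_n\|\le d+2\gamma,\qquad t_n\|Fx_{n+1}\|\le d+2\gamma. \tag{4.6}$$

By (4.4), $\langle c-a,x_{n+1}-x_n\rangle\ge\frac\delta2\|x_{n+1}-x_n\|^2$. Therefore

$$\delta\lambda_n\|b\|^2\le2\langle a-c,b\rangle=\|a\|^2-\|c\|^2-\|a-b\|^2+\|c-b\|^2\le\|a\|^2-\|c\|^2.$$

This gives $\|c\|\le(1-\delta\lambda_n/8)\gamma$.

Next, $\|x_{n+1}-z\|\le\|c\|+t_n\|Fx_{n+1}\|+d\le2d+3\gamma$. Since $Fz=0$, we get from (4.6) that

$$(1+Lt_n)\|Fx_{n+1}\|\le L(3d+5\gamma)\le5Ld.$$

Consequently,

$$(t_{n+1}-t_n)\|Fx_{n+1}\|\le\frac{\delta^2d\lambda_n}{32}=\frac{\delta\lambda_n\gamma}8.$$

Hence $\|G_{n+1}x_{n+1}\|\le\gamma$ and $t_{n+1}\|Fx_{n+1}\|\le d+3\gamma<r$.

The point $v=x_{n+1}+t_{n+1}Fx_{n+1}$ therefore satisfies $\|v-u\|\le\gamma$ and $T_{t_{n+1}}v=x_{n+1}$. By (3.3),

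$$t_{n+1}\|Fx_{n+1}\|=\|v-x_{n+1}\|\le\|v-z\|\le d+\gamma.$$

This completes the induction.

*Step 2: strong convergence.* By Step 1, both sequences are bounded, $\|x_n-y_n\|\le\lambda_n\gamma\to0$, and $Fy_n\to0$.

Let $f$ be as in Example 3.1(c), and fix $t>0$. With $p_t=T_tu$, we have $f(p_t,y_n)\le-f(y_n,p_t)\to0$. So (3.2) gives $\liminf_n\|y_n-u\|\ge\|p_t-u\|$. Letting $t\to\infty$ and using Theorem 3.4, we obtain

$$\liminf_n\|y_n-u\|\ge d. \tag{4.7}$$

With $a,b$ as in Step 1,

$$\|x_{n+1}-z\|^2=\|x_n-z\|^2-2\lambda_n\langle b,y_n-z\rangle+\lambda_n^2\big(\|a-b\|^2-\|a\|^2\big),$$

and the last term is nonpositive. By (4.4) for $(y_n,z)$ and by (4.6),

$$2\langle b,y_n-z\rangle\ge\|y_n-u\|^2-d^2+\frac\delta2\|y_n-z\|^2.$$

Together with (4.7), these relations give

$$\|x_{n+1}-z\|^2\le\Big(1-\frac{\delta\lambda_n}2\Big)\|x_n-z\|^2+\lambda_n\varepsilon_n,\qquad\limsup_n\varepsilon_n\le0.$$

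Since $\sum_n\lambda_n=\infty$, we conclude that $x_n\to z$. □

**Remark 4.4.** No deterministic method based on evaluations of $F$ improves on the order $Ld/n$ in all dimensions, even for affine monotone $F$ [27, Theorems 3 and 4]. We make no claim that the dependence on $\delta$ is optimal.

## 5. Sharpness of the radius

The lower bound rests on a planar field that passes from a nonzero constant to zero across a strip of width exactly $r=1$.

**Lemma 5.1.** *The continuous map $E:\mathbb R^2\to\mathbb R^2$ given by*

$$E(s,y)=\begin{cases}(1,0),&y\le0,\\ \big(1-y^2,\,-y\sqrt{1-y^2}\big),&0\le y\le1,\\ (0,0),&y\ge1,\end{cases}$$

*satisfies $\|E\|\le1$ and is $1$-monotone.*

*Proof.* Write $E(s,y)=\cos\vartheta\,(\cos\vartheta,-\sin\vartheta)$, where $\vartheta\in[0,\pi/2]$ and $\sin\vartheta$ is the point of $[0,1]$ nearest to $y$. Then $\|E\|=\cos\vartheta$.

Take two points $x,x'$ with $x-x'=(a,b)$ and $b\ge0$. Their angles have the form $\sigma+\tau$ and $\sigma-\tau$, with $\sigma,\tau\in[0,\pi/2]$. We have

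$$b\ge\sin(\sigma+\tau)-\sin(\sigma-\tau)=2\cos\sigma\sin\tau,$$

$$Ex-Ex'=-\sin2\tau\,(\sin2\sigma,\cos2\sigma),\qquad\frac{\|Ex\|+\|Ex'\|}2=\cos\sigma\cos\tau.$$

Expanding both sides verifies the identity

$$\begin{aligned}&\langle Ex-Ex',x-x'\rangle+\cos\sigma\cos\tau\,(a^2+b^2)\\&\quad=\cos\sigma\cos\tau\,(a-2\sin\sigma\sin\tau)^2+\cos\tau\,(b-2\cos\sigma\sin\tau)(b\cos\sigma+2\sin^2\sigma\sin\tau).\end{aligned}$$

Both terms on the right are nonnegative. □

We allow a method much more information than Theorem 4.3 uses. A *query* at a point $x$ returns the germ of $F$ at $x$, hence its value and all existing derivatives, together with the sets $T_t(x)$ for all $t>0$. A method chooses its queries adaptively, possibly at random, and then outputs an arbitrary point.

**Theorem 5.2.** *Let $r,L>0$, $\delta\in(0,1]$ and $N\ge3$. There is a family of maps $F_e:\mathbb R^N\to\mathbb R^N$, indexed by the unit vectors $e\in\mathbb R^{N-1}$, with the following properties.*

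1. *Each $F_e$ is $L$-Lipschitz and $r$-monotone, and has a zero within distance $(1+\delta)r$ of the origin.*
2. *Let $e$ be uniformly distributed. For any method making at most $q$ queries, the output $\hat x$ satisfies*

$$\|F_e\hat x\|=\frac{\delta Lr}{32}\qquad\text{and}\qquad d_{F_e^{-1}(0)}(\hat x)\ge r$$

*with probability at least $1-(q+1)\exp\big(-\delta^2(N-1)/512\big)$.*

*Proof.* Put $\mu=\delta/16$.

*Step 1: a Lipschitz planar field.* By Lemma 5.1, $I+\mu E$ is continuous and strongly monotone, hence bijective. Let $E_\mu=E\circ(I+\mu E)^{-1}$. Then $\|E_\mu\|\le1$, $E_\mu=(1,0)$ for $y\le0$, and $E_\mu=0$ for $y\ge1$.

Take $v\ne v'$. Put $k=v-v'$ and $l=E_\mu v-E_\mu v'$, and let $m\le1$ be the mean of $\|E_\mu v\|$ and $\|E_\mu v'\|$. Lemma 5.1 says that $\langle l,k-\mu l\rangle\ge-m\|k-\mu l\|^2$, that is,

$$(1-2m\mu)\langle l,k\rangle\ge\mu(1-m\mu)\|l\|^2-m\|k\|^2.$$

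So $E_\mu$ is $(1-2\mu)$-monotone in the sense of (4.4). With $\chi=\|l\|/\|k\|$, the Cauchy–Schwarz inequality also gives

$$(\mu\chi-1)\big((1-m\mu)\chi+m\big)\le0.$$

Hence $E_\mu$ is $1/\mu$-Lipschitz.

*Step 2: bending the strip.* Write $x=(s,w)\in\mathbb R\times\mathbb R^{N-1}$, and define

$$g(w)=\langle w,e\rangle-\mu\sqrt{1+\|w\|^2},\qquad c(x)=(s,g(w)),\qquad\widetilde Fx=c'(x)^*E_\mu(c(x)).$$

We have $1-\mu\le\|\nabla g\|\le1+\mu$, and $\nabla g$ is $\mu$-Lipschitz. It follows that $\|\widetilde Fx\|\ge(1-\mu)\|E_\mu(c(x))\|$, and that $\widetilde F$ has Lipschitz constant at most $(1+\mu)^2/\mu+\mu\le2/\mu$.

Let $\zeta=E_\mu(c(x))$ and $\zeta'=E_\mu(c(x'))$. Taylor's formula gives

$$\langle\widetilde Fx,x'-x\rangle\le\langle\zeta,c(x')-c(x)\rangle+\tfrac\mu2\|\zeta\|\|x-x'\|^2.$$

Adding the symmetric inequality and using Step 1, we get

$$\langle\widetilde Fx-\widetilde Fx',x-x'\rangle\ge-\frac{\|\zeta\|+\|\zeta'\|}2\Big(\frac{(1+\mu)^2}{1-2\mu}+\mu\Big)\|x-x'\|^2.$$

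Moreover,

$$\frac1{1-\mu}\Big(\frac{(1+\mu)^2}{1-2\mu}+\mu\Big)=\frac{1+3\mu-\mu^2}{1-3\mu+2\mu^2}\le\frac{1+3\mu}{1-3\mu}=:\frac1{r_0}.$$

So $\widetilde F$ is $r_0$-monotone. It vanishes at $(0,d_0e)$ with $d_0=(1+\mu)/(1-\mu)$, because $g(d_0e)\ge d_0-\mu(1+d_0)=1$. Also,

$$\frac{d_0}{r_0}\le\frac1{(1-\mu)^2(1-3\mu)^2}\le\frac1{1-8\mu}\le1+\delta.$$

Put $\varepsilon_0=\mu Lr/2=\delta Lr/32$. Then $F_e(x)=\varepsilon_0\widetilde F(r_0x/r)$ satisfies (1).

*Step 3: uninformative queries.* Let

$$C_e=\{(s,w):\langle w,e\rangle\le\mu\|w\|\},\qquad e_1=(1,0).$$

On a neighborhood of $C_e$ we have $F_e=\varepsilon_0e_1$. The set $C_e$ is invariant under translations along $e_1$. Hence, for $x\in C_e$,

$$T_t(x)=x-t\varepsilon_0e_1\quad\text{if } t<r/\varepsilon_0.$$

For $t\ge r/\varepsilon_0$, the set $T_t(x)$ is empty. Otherwise (3.4) would give $t'\varepsilon_0\le\|x-T_tx\|<r$ for all $t'<r/\varepsilon_0$, which is impossible.

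Thus the answer to a query at $x\in C_e$ does not depend on $e$. Furthermore, $\|F_ex\|=\varepsilon_0$, and Theorem 3.4(1) shows that $x$ is at distance at least $r$ from $F_e^{-1}(0)$.

*Step 4: counting.* Fix the internal randomness of the method, and answer every query as in Step 3. This produces at most $q+1$ points, including the output, none of which depends on $e$. If all of them lie in $C_e$, this is the actual run of the method on $F_e$.

By the spherical cap estimate [2, Lemma 2.2], a fixed point lies outside $C_e$ with probability at most $\exp(-(N-1)\mu^2/2)$. A union bound, followed by averaging over the internal randomness, proves (2). □

The argument of Step 3 also applies to $E$ itself. The origin is at distance exactly $r=1$ from $E^{-1}(0)$, and $T_t(0)=\emptyset$ for $t\ge1$. So in Hilbert spaces, the condition $d_Z(u)<r$ in Theorem 3.4(1) cannot be relaxed to $d_Z(u)\le r$.

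**Corollary 5.3.** *Consider the $L$-Lipschitz $r$-monotone maps $F:\mathbb R^N\to\mathbb R^N$, $N\ge3$, having a zero within distance $D>0$ of a given point. The task is to find $x$ with $\|Fx\|\le\varepsilon$.*

1. *If $D<r$, then in every dimension it suffices to evaluate $F$ at*

$$2\left\lceil\frac{400\,LD}{(1-D/r)^2\,\varepsilon}\right\rceil$$

*points.*

2. *Let $D>r$, $\delta=\min\{1,D/r-1\}$ and $\varepsilon<\delta Lr/32$. If a method makes at most $q$ queries and succeeds with probability at least $1/2$ on every such map, then*

$$q\ge\tfrac12\exp\big(\delta^2(N-1)/512\big)-1.$$

*Proof.* For (1), apply Theorem 4.3 with $\delta=1-D/r$. For (2), translate the given point to the origin and apply Theorem 5.2. □
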